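# Kernel Conditional Exponential Families Determine Their Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network whose factors are kernel conditional exponential families is shown to determine its directed acyclic graph, without faithfulness and without additive noise. For polynomial kernels of any degree on a bounded interval, this holds for every parameter value, although these models approximate every positive continuous conditional density. For Gaussian kernels, it holds for every finite kernel expansion, under the usual range condition on a bounded interval, and on an open subset of the RKHS of full measure. The edges are oriented by complex zeros of the conditional partition functions. With polynomial kernels, ancestral relations are generically identifiable under any pattern of continuous hidden variables, and the whole model is always identifiable under a finite hidden confounder. A score matching algorithm recovers fully observed polynomial networks of bounded degree on $d$ nodes, in polynomial time and from $O(\log d)$ samples.

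## 1 Introduction

The chain rule factorizes a joint density along any ordering of its variables. If the factors are unrestricted, all orderings describe the data equally well. Conditional independences then determine a directed acyclic graph (DAG) at best up to Markov equivalence, and only under an assumption such as faithfulness. In this paper, we ask whether modelling the factors with kernels is enough to single out one graph.

Arbel and Gretton (2018) introduced the kernel conditional exponential family (KCEF), in which $p(y|x)\propto q_0(y)e^{T(x,y)}$ and $T$ lies in a reproducing kernel Hilbert space (RKHS). They estimate a joint density by fitting one such factor at each node of a DAG. The DAG is supplied by the user, and they point out that their score objective does not allow factorizations to be compared. Since the family is dense, one might expect that there is no correct factorization to find.

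We show that there is one, and that it is recorded in the normalizing constants which score matching avoids. Continued to complex values of one variable, the joint density has poles if that variable has children, and has none otherwise. The poles are zeros of the children's partition functions. Zeros of different children cannot cancel, so no faithfulness assumption is needed. The main task is to prove that the zeros exist.

The closest earlier work is that of Sun, Janzing and Schölkopf (2008), who proposed choosing the causal graph whose conditionals are simplest as kernel exponential families. Janzing, Sun and Schölkopf (2009) studied second-order exponential conditionals. They showed that restricted domains can separate Markov equivalent graphs, with one binary and one real variable as the main case. The idea that the partition function breaks the symmetry is theirs. To our knowledge, it has not been turned into a theorem for general graphs and a dense family of conditionals.

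Most identifiability theorems restrict the shape of the conditional distribution. Examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009) and location-scale models (Immer et al., 2023). Results for exponential families fix a finite-dimensional sufficient statistic (Bodik and Chavez-Demoulin, 2025), often together with a linear predictor (Mishra and Mitra, 2026; Deng, Lee and Aragam, 2026). Here the number, positions and shapes of the modes may all vary with the parents. Under hidden confounding, causal orders are known to be identifiable in linear non-Gaussian models (Salehkaleybar et al., 2020). Finite confounders of discrete networks with a known sparse graph were treated by Gordon et al. (2023).

Section 2 defines the model and gives our first contribution, the identifiability of the graph (Theorems 1 and 2). Section 3 allows hidden variables (Theorems 3 and 4). Section 4 gives an estimator with a finite-sample guarantee (Theorem 5). Proofs are in the appendices, which end with examples showing the role of the assumptions.

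## 2 Networks of Conditional Exponential Families

### 2.1 The model

Let $\mathcal Y\subseteq\mathbb R$ be an open interval, and let $Q_0$ be a probability measure on $\mathcal Y$ whose density $q_0$ is positive almost everywhere. All other densities are taken with respect to products of $Q_0$.

A *natural parameter* with $k$ parents is a real function $T(x,y)$ on $\mathcal Y^k\times\mathcal Y$. It defines the conditional density

$$p_T(y|x)=\frac{e^{T(x,y)}}{Z(x)},\qquad Z(x)=\int_{\mathcal Y}e^{T(x,y)}\,Q_0(dy). \tag{1}$$

We call $T$ *entire* if it extends to an entire function on $\mathbb C^{k+1}$ that is bounded on $\Omega\times\mathcal Y$ for each compact $\Omega\subset\mathbb C^k$. Then $Z$ is entire, and positive on $\mathbb R^k$.

In the KCEF, $T$ belongs to the RKHS $\mathcal H$ of a product kernel $k_{\mathcal X}(x,x')k_{\mathcal Y}(y,y')$. Every $T\in\mathcal H$ is entire if both kernels are Gaussian, with arbitrary bandwidths per coordinate. Polynomial kernels also give entire parameters when $\mathcal Y$ is bounded.

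The parent $j$ is *active* if $\partial_{x_j}\partial_yT\not\equiv0$, that is, if $p_T(y|x)$ depends on $x_j$. A *network* is a DAG $G$ on $[d]$ with an entire natural parameter $T_i$ at each node, all of whose parents are active. Its density is

$$p(x)=\prod_{i=1}^d\frac{\exp T_i(x_{\mathrm{pa}(i)},x_i)}{Z_i(x_{\mathrm{pa}(i)})}. \tag{2}$$

Requiring active parents only removes edges that have no effect. A *sink* is a node without children.

### 2.2 Orientation by the partition function

We call $T$ *oriented* if, for every active parent $j$, there is a point $x_{-j}\in\mathcal Y^{k-1}$ such that $t\mapsto Z(t,x_{-j})$ has a zero in $\mathbb C$. This is a property of a single factor.

Given a joint distribution, we call an ordering of the variables *admissible* if the conditional density of each variable, given almost any value of its predecessors, is the restriction of an entire function of that variable. Nothing is required about the dependence on the predecessors.

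**Theorem 1 (Identifiability).** *Suppose that all natural parameters of a network are oriented. Then the admissible orderings of its distribution are exactly the topological orderings of its DAG. Any other network with the same distribution, oriented or not, has the same DAG and the same conditional densities.*

The competing network may therefore use other degrees, other bandwidths or other entire kernels. The next theorem shows that orientation is the rule.

**Theorem 2 (Existence of zeros).** *The natural parameter $T$ is oriented in each of the following cases.*

*(a) $\mathcal Y$ is bounded, $Q_0(I)\ge c|I|^\nu$ for some $c,\nu>0$ and all intervals $I\subseteq\mathcal Y$, and $T$ is a polynomial in $x$ whose coefficients are real entire functions of $y$.*

*(b) $T(x,y)=\sum_{b=1}^N k_{\mathcal X}(u_b,x)f_b(y)$, where $k_{\mathcal X}$ is Gaussian and the $f_b$ are real entire functions bounded on $\mathcal Y$.*

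*(c) $\mathcal Y=(-1,1)$, $q_0\propto(1-y^2)^a$ with $a\ge0$, and both kernels are Gaussian. Moreover $T$ is the parameter of a node $Y$ with parents $X$ in a network, and lies in the range of*

$$\mathcal C=\mathbb E[\phi\otimes\phi],\qquad \phi=k_{\mathcal X}(X,\cdot)\,\partial_1k_{\mathcal Y}(Y,\cdot).$$

*In addition:*

*(d) If both kernels are Gaussian, the oriented $T\in\mathcal H$ with all parents active form an open dense set. This set has probability one under every Gaussian measure on $\mathcal H$ with injective covariance.*

Part (a) covers every polynomial $T$. By the Weierstrass theorem, the corresponding conditionals are uniformly dense among the positive continuous ones on the closed cube. Part (b) covers every output of the estimator of Arbel and Gretton with Gaussian kernels. The condition in (c) is the range condition under which they obtain their fastest rate.

For a first example, take $Q_0$ uniform on $(-1,1)$ and $T=xy$. Then $Z(x)=\sinh(x)/x$ vanishes at $x=\mathrm i\pi$. The joint density has a pole in the cause and none in the effect.

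For a general polynomial, the argument is indirect. A zero-free $Z$ would be the exponential of a polynomial. But as a parent tends to infinity, the conditional density concentrates, and its shrinking width adds a term of logarithmic size to $\log Z$. Neither a polynomial nor the maximum of $T$ can absorb that term. For Gaussian kernels, we instead rescale $Z$ near the ray of argument $\pi/4$. There it converges to the Laplace transform of a bounded random variable, composed with an exponential, and this limit has zeros.

## 3 Hidden Variables

In this section and the next, $Q_0$ is uniform on $\mathcal Y=(-1,1)$. A *polynomial network* is a network whose natural parameters are polynomials. Adding a function of the parents to $T_i$ does not change (1), so we assume that every monomial of $T_i$ contains $x_i$.

We first allow any pattern of continuous hidden confounders and mediators.

**Theorem 3 (Continuous hidden variables).** *Let $G$ be a DAG, let $O$ be a set of observed nodes, and let $m\ge1$. Consider polynomial natural parameters on $G$ of degree at most $m$ in each variable. For Lebesgue almost every choice of coefficients, an ordering of $O$ is admissible for the law of $X_O$ if and only if no variable precedes one of its ancestors in $G$.*

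*Hence, for $i,j\in O$, node $i$ is an ancestor of $j$ if and only if it precedes $j$ in every admissible ordering. In that case, $i$ is also an ancestor of $j$ in every other network, with any hidden nodes, that gives the same law of $X_O$.*

For instance, this determines the direction of an edge whose endpoints also have a hidden common cause, although their law satisfies no conditional independence.

For a confounder with finitely many states, no parameter needs to be excluded and the whole model is determined. A *latent-class network* is a mixture $\sum_{h=1}^Lw_hp_h$, with $w_h>0$, of distinct polynomial networks whose DAGs share a topological ordering. The hidden class may change every factor and every parent set.

**Theorem 4 (Finite confounders).** *Two latent-class networks with the same distribution have the same number of classes. Up to relabelling, they have the same weights, DAGs and conditional densities.*

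The degrees and the orderings of the two models are not assumed to agree.

## 4 Empirical Estimator and Consistency

Let $\mathcal N(m,D,B,\beta)$ be the set of fully observed polynomial networks such that:

- each $T_i$ has degree at most $m$ in each variable and coefficients bounded by $B$;
- each node has at most $D$ parents and at most $D$ children;
- for each edge $j\to i$, some monomial of $T_i$ containing $x_j$ has a coefficient of modulus at least $\beta$.

The estimator removes one sink at a time, as Rolland et al. (2022) do for additive Gaussian noise. It recognizes a sink as a node where raising the degree of the kernel does not improve the conditional score. It thus compares two fits of the same conditional, and never compares scores across factorizations.

Put $K=D^2+D$. For $i\notin A$, let $\mathcal P_r(i,A)$ be the polynomials in $(x_i,x_A)$ of degree at most $r$ in each variable. Its elements are candidates for $\partial_iT_i$. Given i.i.d. samples $X^{(1)},\dots,X^{(n)}$, we use the conditional score objective with a boundary weight, in the manner of Hyvärinen (2007):

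$$\hat J_i(g)=\frac1n\sum_{b=1}^n\Big[\tfrac12(1-x_i^2)g^2+\partial_i\big((1-x_i^2)g\big)\Big](X^{(b)}).$$

For $i\in S\subseteq[d]$, define

$$\hat\ell_r(i,S)=\min_{A\subseteq S\setminus\{i\},\ |A|\le K}\ \ \min_{g\in\mathcal P_r(i,A)}\hat J_i(g).$$

Each inner minimization is a linear system. Fix a degree $R\ge m$, start from $S=[d]$, and repeat until $S$ is empty:

1. Choose $i\in S$ minimizing $\hat\ell_m(i,S)-\hat\ell_R(i,S)$.
2. Take the polynomial attaining $\hat\ell_m(i,S)$. Declare $j\ne i$ a parent of $i$ if some monomial containing $x_j$ has a coefficient of modulus above $\beta/2$.
3. Remove $i$ from $S$.

**Theorem 5 (Exact recovery).** *Given $m,D,B\ge1$, there are constants $C,\alpha$ with the following property. For each $\beta\in(0,1/2]$ there is a degree $R\le C\beta^{-\alpha}$ such that, for every $d$ and every network in $\mathcal N(m,D,B,\beta)$, the algorithm returns the true DAG with probability at least $1-\delta$ whenever*

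$$n\ge C\beta^{-\alpha}\log(2d/\delta).$$

*It uses $d^{K+2}\,\mathrm{poly}(n)$ arithmetic operations. Conversely, already for $d=2$, any method that succeeds with probability $2/3$ on this class needs $n\ge c_m\beta^{-2m-2}$.*

The exponent $\alpha$ comes from the Łojasiewicz inequality and is not explicit. The lower bound shows that it must grow with $m$, so a more flexible family makes directions more costly to detect. All our results concern the well-specified case. We prove no finite-sample bound for Gaussian kernels or with hidden variables.

# Appendices

## A Preliminaries

### A.1 Notation

A *slice* of $T$ in the parent $j$ is the function $T(t,y)$ obtained by setting $x_j=t$ and fixing the other parents in $\mathcal Y$. We write $Z(t)$ for its partition function. A slice is *additive* if it is a function of $t$ plus a function of $y$. A parent is active exactly when it has a non-additive slice.

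Subtracting an entire function of $t$ from a slice does not change the zeros of $Z$. In particular, an additive slice has a zero-free partition function. The positive constants $c$ and $C$ may change from line to line.

### A.2 Results used

**(F1) Hadamard.** A zero-free entire function of finite order $\rho$ is the exponential of a polynomial of degree at most $\rho$.

**(F2) Hurwitz.** A locally uniform limit of zero-free entire functions is zero-free or identically zero.

**(F3) Growth of tame functions** (van den Dries, 1986). Call a function *tame* if it is globally subanalytic, that is, definable in $\mathbb R_{\mathrm{an}}$. Polynomials and real-analytic functions on compact intervals are tame. Tameness is preserved by sums, products, finite maxima, and maximization of one variable over a compact interval. As $t\to+\infty$, a tame function of $t$ is eventually zero or asymptotic to $\lambda t^r$, with $\lambda\neq0$ and $r\in\mathbb Q$. In particular, *a tame function that is $O(\log t)$ is bounded as $t\to+\infty$.*

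**(F4) Łojasiewicz** (Bierstone and Milman, 1988, Theorem 6.4). Let $\Phi,\Psi\ge0$ be real-analytic near a compact cube. If $\Psi$ vanishes wherever $\Phi$ does in the cube, then $\Phi\ge c\Psi^{\alpha}$ there for some $c,\alpha>0$.

**(F5) Two-constants theorem** (Ransford, 1995, Section 4.3). Let $\Omega\subset\mathbb C$ be an open rectangle, let $E\subset\Omega\cap\mathbb R$ be compact with positive length, and let $z\in\Omega$. There is $\omega>0$ such that every subharmonic $u\le0$ on $\Omega$ satisfies $u(z)\le\omega\sup_Eu$.

## B Theorems

The proofs use three lemmas, which are proved in Appendix C.

### B.1 Identifiability

*Proof of Theorem 1.* In a topological ordering, the conditionals are the factors of (2). Each is entire in its own variable, so the ordering is admissible.

Conversely, take an admissible ordering with last variable $i$, and suppose that $i$ has a child. Write $t=x_i$. For fixed $x_{-i}$ and $t\in\mathcal Y$, equation (2) gives

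$$p(t|x_{-i})\prod_{v\in\mathrm{ch}(i)}Z_v=\kappa(x_{-i})\exp\Big(T_i+\sum_{v\in\mathrm{ch}(i)}T_v\Big),\qquad\kappa(x_{-i})>0. \tag{3}$$

By orientation, the product on the left has a complex zero in $t$ for some $x_{-i}$. By (F2), it has one for all $x_{-i}$ in a nonempty open set. By admissibility, $p(\cdot|x_{-i})$ is entire at some point of that set. At this point (3) extends to all $t\in\mathbb C$. Its left side has a zero and its right side has none, a contradiction.

So $i$ is a sink. Integrating it out leaves a network with oriented parameters and an admissible ordering. By induction, the ordering is topological.

Now let a network with DAG $G'$ have the same distribution. A topological ordering of $G'$ is admissible, so it is topological for $G$. In both networks, the factor at $i$ is therefore the conditional density of $X_i$ given its predecessors. In both, the parents of $i$ are the predecessors on which this density depends. ∎

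### B.2 Existence of zeros

*Proof of Theorem 2.* In (a)–(c), fix an active parent and a non-additive slice $T(t,y)$ in it. We show that $Z(t)$ has a zero.

(a) We have $|Z(t)|\le\exp(C(1+|t|)^m)$, where $m$ is the degree of $T$ in $t$. If $Z$ were zero-free, (F1) would give $Z=e^{P}$ for a polynomial $P$, which can be taken real because $Z>0$ on $\mathbb R$. In the notation of Lemma 1, $\log W=P-M$ would then be tame. By that lemma it is $O(\log t)$ and tends to $-\infty$. This contradicts (F3).

For (b) and (c), subtract $\int T(t,y)\,Q_0(dy)$ from the slice. The result is centered in $y$ and not identically zero. A nonzero centered continuous function is not almost everywhere constant. Let $\sigma$ be the bandwidth in the coordinate $t$.

(b) The centered slice is a finite sum

$$e^{-t^2/2\sigma^2}\sum_\lambda e^{\lambda t}g_\lambda(y),$$

with distinct real $\lambda$ and real, bounded, centered $g_\lambda$. In the sector $|\arg t|\le\pi/3$, the term with the largest $\lambda$ such that $g_\lambda\ne0$ dominates. Lemma 2 applies.

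(c) Write $T=\mathcal Cg$ with $g\in\mathcal H$. Then

$$T(x,y)=\mathbb E\big[k_{\mathcal X}(X,x)\,\partial_1k_{\mathcal Y}(Y,y)\,\partial_yg(X,Y)\big].$$

The density (2) is real-analytic near the closed cube, hence so is the marginal density of $(X,Y)$. The function $g$ is entire. Integrating over all variables except the chosen parent, we can write the centered slice as

$$e^{-t^2/2\sigma^2}\int_{-1}^1e^{tu/\sigma^2}(1-u^2)^aF(u)\,du.$$

Here $F$ is real-analytic near $[-1,1]$, with values in the Banach space of centered real continuous functions of $y\in[-1,1]$.

Since $F\not\equiv0$, it vanishes to a finite order $r$ at $u=1$. Thus $(1-u^2)^aF(u)=(1-u)^{a+r}(f+O(1-u))$ on $[-1,1]$, with $f\ne0$. Put $\tau=t/\sigma^2$. Uniformly in $|\arg t|\le\pi/3$, the integral equals

$$\Gamma(a+r+1)\,e^{\tau}\tau^{-a-r-1}\big(f+O(1/|t|)\big).$$

Lemma 2 applies again.

(d) The set in question consists of those $T$ for which every parent has a slice whose partition function vanishes somewhere. For $T\in\mathcal H$, the reproducing property gives

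$$|T(z)|\le\|T\|_{\mathcal H}\exp\sum_l(\operatorname{Im}z_l)^2/\sigma_l^2.$$

So convergence in $\mathcal H$ implies locally uniform convergence of $Z$. By (F2), the set is open.

Fix a parent and the values of the other parents. Let $E\subseteq\mathcal H$ be the set of $T$ for which this slice has a zero-free partition function. It is closed by (F2). It is not all of $\mathcal H$, by the proof of (b) applied to a single kernel function.

Let $\mu$ be a Gaussian measure with injective covariance, and let $(e_l)$ be an orthonormal eigenbasis of the covariance. Apply Lemma 3 to $1/Z(t)$ on an affine space $T+\mathrm{span}(e_1,\dots,e_N)$. It shows that $E$ either contains this space or meets it in a Lebesgue null set.

Under $\mu$, the coordinates in the basis $(e_l)$ are independent nondegenerate Gaussians. By Fubini's theorem, $\mu$-almost every $T\in E$ therefore satisfies $T+\mathrm{span}(e_1,\dots,e_N)\subseteq E$ for all $N$. One such $T$ would force $E=\mathcal H$, since $E$ is closed. Hence $\mu(E)=0$.

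A union over the parents proves the probability statement. Density follows because $\mu$ has full support. ∎

### B.3 Continuous hidden variables

*Proof of Theorem 3.* Let $\theta$ be the vector of all coefficients, and fix $i\in S\subseteq O$. The marginal density $p_S(x_S;\theta)$ is positive and jointly real-analytic. The conditional density of $X_i$ given $X_{S\setminus i}$ is entire in $x_i$ exactly when $p_S$ is.

Suppose first that $i$ has no descendant in $S\setminus i$. Let $A$ consist of $S$ and its ancestors. Then $i$ is a sink of the network on $A$, so $x_i$ enters $p_A$ only through $e^{T_i}$. Integration over the bounded variables in $A\setminus S$ shows that $p_S$ is entire in $x_i$. This holds for every $\theta$, and indeed for every network on $(-1,1)$.

Suppose next that $i$ has a descendant in $S\setminus i$. Choose a directed path $i=v_0\to\dots\to v_l=j$ with $j\in S$ and no interior node in $S$. Let $\theta^*$ be the parameter with $T_{v_r}=x_{v_{r-1}}x_{v_r}$ for $1\le r\le l$, and with all other natural parameters zero. Put $Z(t)=\sinh(t)/t$ and $e_t(u)=e^{tu}$. Then, with $t=x_i$,

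$$p_S(x_S;\theta^*)=\frac{(\mathcal L^{l-1}e_t)(x_j)}{Z(t)},\qquad(\mathcal Lg)(y)=\int g(u)\frac{e^{uy}}{Z(u)}\,Q_0(du).$$

By uniqueness of Laplace transforms, $\mathcal L$ is injective on complex continuous functions on $[-1,1]$. So $\mathcal L^{l-1}e_{\mathrm i\pi}$ is not identically zero. For $x_{S\setminus i}$ in a nonempty open set $U$, the function $p_S(\cdot\,;\theta^*)$ therefore has a pole at $t=\mathrm i\pi$.

By Lemma 3, for each point of $U$, the function $p_S(\cdot\,;\theta)$ is entire in $t$ only for a null set of $\theta$. Being entire is a Borel condition on Taylor coefficients, so Fubini's theorem applies. For almost every $\theta$, the function $p_S$ fails to be entire in $x_i$ at almost every point of $U$.

There are finitely many pairs $(i,S)$, so this proves the description of the admissible orderings. The description of ancestors follows because a finite partial order is the intersection of its linear extensions.

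Finally, consider another network with the same law of $X_O$. By the first case, every linear extension of its ancestral order on $O$ is admissible. If $i$ is an ancestor of $j$ in $G$, all these extensions put $i$ before $j$. So $i$ is an ancestor of $j$ in that network too. ∎

### B.4 Finite confounders

Let $\mathbb F$ be the field of germs at $+\infty$ of quotients of finite sums $\sum_l\lambda_le^{P_l(t)}$, with real constants $\lambda_l$ and real polynomials $P_l$. Among finitely many distinct polynomials vanishing at $0$, one exceeds all the others by an amount tending to infinity. This has two consequences:

- the exponentials of such polynomials are linearly independent on any interval;
- every nonzero element of $\mathbb F$ is asymptotic to $\lambda e^{P(t)}$, for some $\lambda\ne0$ and some polynomial $P$.

Formula (2) defines each polynomial network as a positive real-analytic function on all of $\mathbb R^d$. In the following argument, mixture weights are positive but need not sum to one.

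**Claim.** *Let $p=\sum_hw_hp_h$ be a mixture of polynomial networks with a common topological ordering. Suppose that $t\mapsto p(t,x_{-i})$ belongs to $\mathbb F$ for almost every $x_{-i}\in\mathcal Y^{d-1}$. Then $i$ is a sink in every component.*

*Proof.* We use induction on $d$. Let $v$ be the last node of the ordering. If $v=i$, there is nothing to prove.

Otherwise, let $T^1,\dots,T^N$ be the distinct natural parameters occurring at $v$, viewed as polynomials in all the variables. Grouping the components accordingly gives

$$p(x)=\sum_{g=1}^N\frac{r_g(x_{-v})}{Z^g(x_{-v})}\,e^{T^g(x_{-v},x_v)}, \tag{4}$$

where $r_g$ is the weighted sum of the marginals on $x_{-v}$ of the components in group $g$.

Fix the variables other than $t=x_i$ and $y=x_v$. For almost every choice, the polynomials $T^g(t,y)$ are distinct, and $p(\cdot,y)\in\mathbb F$ for almost every $y$.

Choose $t_0$ such that the polynomials $T^g(t_0,\cdot)$ are distinct. They vanish at $y=0$, so their exponentials are linearly independent. We can therefore pick $y_1,\dots,y_N$ with $p(\cdot,y_l)\in\mathbb F$ such that the matrix $(e^{T^g(t,y_l)})_{l,g}$ is invertible at $t_0$. Its determinant is then a nonzero element of $\mathbb F$. Cramer's rule applied to (4) gives $r_g/Z^g\in\mathbb F$ for each $g$.

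Fix $g$. There is a polynomial $P$ such that $\rho(t)=e^{-P(t)}r_g(t)/Z^g(t)$ has a finite positive limit. By Lemma 1, applied to each factor, each marginal in the sum $r_g$ has the form

$$e^{A_h(t)}\omega_h(t),\qquad A_h\text{ tame},\qquad1\le\omega_h(t)\le t^C\text{ for large }t.$$

Write $Z^g=e^MW$ as in that lemma, and put $A=\max_hA_h-M-P$, with the maximum over group $g$. This function is tame. Since the weights are positive,

$$c\,e^{A(t)}/W(t)\le\rho(t)\le t^Ce^{A(t)}$$

for large $t$. Hence

$$-C\log t\le A(t)\le\log W(t)+C.$$

As $W\le1$, (F3) shows that $A$ is bounded, so $W$ does not tend to zero. By Lemma 1, the slice $T^g(t,y)$ is additive. Since it vanishes at $y=0$, it does not depend on $t$.

This holds for almost every value of the fixed variables, so the polynomial $T^g$ does not involve $x_i$. Thus $v$ is not a child of $i$ in any component. Moreover $Z^g$ is constant in $t$, so $r_g\in\mathbb F$. The induction hypothesis applied to each $r_g$ proves the claim. ∎

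*Proof of Theorem 4.* We prove uniqueness for unnormalized mixtures of distinct components, by induction on $d$. For $d=0$ there is a single component, whose weight is the total mass.

Take two representations of $p$, and let $i$ be last in the ordering of the second. That representation shows that $p(\cdot,x_{-i})\in\mathbb F$. By the claim, $i$ is a sink in every component of both representations.

Group the components of both by their natural parameter at $i$. For almost every $x_{-i}$, the corresponding exponentials are linearly independent functions of $x_i$. So, for each value of this parameter, the two groups have equal weighted sums of marginals on $x_{-i}$. In particular, one group is empty only if the other is.

Within a group, these marginals are distinct. The induction hypothesis matches them and their weights, which matches the components of the two mixtures. Theorems 1 and 2(a) then identify the DAG and the conditionals of each component. ∎

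### B.5 Exact recovery

*Proof of Theorem 5.* All constants depend only on $m,D,B$.

Each factor of (2) lies between two positive constants, and each variable occurs in at most $D+1$ factors. So the conditional density of any set of at most $2K+1$ variables, given the others, lies in $[c,C]$. The same then holds for their marginal density.

**Population scores.** Let $S$ be closed under taking parents, and let $i\in S$. Put

$$s=\partial_i\log p_S=\partial_iT_i+\sum_{v\in\mathrm{ch}(i)\cap S}\big(\partial_iT_v-\partial_i\log Z_v\big).$$

This function depends on $x_i$ and on a set $A_0\subseteq S\setminus i$ of at most $K$ further variables. It is bounded and Lipschitz, with constant $C$.

Write $\|g\|^2=\mathbb E[(1-X_i^2)g(X)^2]$ and $J_i=\mathbb E\hat J_i$. For a polynomial $g$ in $x_S$, integration by parts gives

$$J_i(g)=\tfrac12\|g-s\|^2-\tfrac12\|s\|^2. \tag{5}$$

Define $\ell_r(i,S)$ from $J_i$ as $\hat\ell_r(i,S)$ was defined from $\hat J_i$. If $i$ is a sink of $S$, then $s\in\mathcal P_m(i,\mathrm{pa}(i))$, so $\ell_m(i,S)=\ell_R(i,S)$.

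**The gap at other nodes.** Suppose that $i$ has a child in $S$. Let $\theta$ collect the coefficients of the $T_v$ with $v\in\mathrm{ch}(i)\cap S$. Define two functions of $\theta$:

- $\Phi(\theta)$ is the squared distance from $\sum_v\partial_i\log Z_v$ to $\mathcal P_m(i,A_0)$ in $L^2((1-x_i^2)\,dx_i\,dx_{A_0})$;
- $\Psi(\theta)$ is the sum of the squared coefficients of the monomials that contain $x_i$.

Both are real-analytic. For $\Phi$, this is because the $\log Z_v$ are jointly analytic in $x$ and $\theta$, and the orthogonal projection onto $\mathcal P_m(i,A_0)$ does not depend on $\theta$.

If $\Phi(\theta)=0$, every slice of $\prod_vZ_v$ in $x_i$ is the exponential of a polynomial, hence zero-free. By Theorem 2(a), $i$ is then inactive in every $T_v$. As every monomial of $T_v$ contains $x_v$, this means $\Psi(\theta)=0$.

Therefore (F4) applies on the cube of coefficients bounded by $B$. Up to relabelling, there are finitely many patterns of children and parent sets, so its constants can be chosen uniformly. At the true parameter $\Psi\ge\beta^2$, and so $\Phi\ge c\beta^{\alpha_0}$ for a constant $\alpha_0$.

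Take any $g\in\mathcal P_m(i,A)$ with $|A|\le K$. By the density bound, $\|g-s\|^2$ is at least a constant times the corresponding integral under the uniform measure. Averaging $g$ over the variables in $A\setminus A_0$ can only decrease that integral. The polynomial part of $s$ lies in $\mathcal P_m(i,A_0)$. Hence

$$\tfrac12\|g-s\|^2\ge c\beta^{\alpha_0}=:2\eta.$$

On the other hand, the Bernstein polynomial of $s$ in $\mathcal P_R(i,A_0)$ has uniform error at most $CR^{-1/2}$. Take $R=\max(m,\lceil C/\eta\rceil)$ with $C$ large. Then (5) gives

$$\ell_m(i,S)-\ell_R(i,S)\ge\eta. \tag{6}$$

**Concentration.** Fix $i$, $A$ and $r\in\{m,R\}$, and let $g\in\mathcal P_r(i,A)$. Markov's inequality for polynomials gives $\|\partial_jg\|_\infty\le R^2\|g\|_\infty$ on the cube. So $|g|\ge\|g\|_\infty/2$ on a subcube of side $cR^{-2}$, and it follows that $\|g\|_\infty\le CR^C\|g\|$.

The space $\mathcal P_r(i,A)$ has dimension at most $(R+1)^{K+1}$. In a basis that is orthonormal for $\|\cdot\|$, we can write

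$$\hat J_i=\tfrac12z^\top\hat Gz+\hat b^\top z,\qquad J_i=\tfrac12|z|^2+b^\top z.$$

By (5) with $S=[d]$, we have $|b|\le C$. Every entry of $\hat G$ and $\hat b$ is an average of i.i.d. variables bounded by $CR^C$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\|\hat G-I\|_{\mathrm{op}}\le\epsilon\quad\text{and}\quad|\hat b-b|\le\epsilon$$

simultaneously for all $(i,A,r)$, provided $n\ge CR^C\epsilon^{-2}\log(2d/\delta)$. On this event, for $\epsilon\le1/2$, every empirical minimizer and minimal value is within $C\epsilon$ of its population counterpart. Choose $\epsilon=c\min(\eta,\beta^2)$ with $c$ small.

**The iteration.** Suppose the current set $S$ is closed under parents, as it is initially. The criterion in step 1 is at most $C\epsilon$ at sinks of $S$. By (6), it is at least $\eta-C\epsilon$ elsewhere. The selected node $i$ is therefore a sink, and $S\setminus i$ is again closed under parents.

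By (5), the polynomial $\hat g$ in step 2 satisfies $\|\hat g-\partial_iT_i\|^2\le C\epsilon$. Their difference has bounded degree and involves boundedly many variables. So its coefficients are at most $C\sqrt\epsilon<\beta/2$ in modulus. Each true parent occurs in a monomial of $\partial_iT_i$ with coefficient at least $\beta$ in modulus, and no other $x_j$ with $j\neq i$ occurs at all. Step 2 thus returns exactly $\mathrm{pa}(i)$.

There are $O(d^{K+1})$ linear systems and $d$ rounds, which gives the running time.

**Lower bound.** Take the graph $1\to2$ with $T_2=\beta x_1x_2$. Let $T_1$ be the Taylor polynomial of degree $m$ at $0$ of

$$\log Z_2(x_1)=\log\frac{\sinh\beta x_1}{\beta x_1}.$$

This network belongs to the class. Its density is a constant times $e^{\beta x_1x_2}(1+O_m(\beta^{m+1}))$. Exchanging the two variables reverses the edge, and changes the density by a factor $1+O_m(\beta^{m+1})$. The KL divergence between the two laws is thus $O_m(\beta^{2m+2})$. Pinsker's inequality applied to $n$ samples gives the bound. ∎

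## C Auxiliary Results

**Lemma 1 (Width of a conditional).** *Let $\mathcal Y$ and $Q_0$ be as in Theorem 2(a). Let $T(t,y)=\sum_{l=0}^mt^lf_l(y)$, with $f_l$ real-analytic near $\overline{\mathcal Y}$. For real $t$, put*

$$M(t)=\max_{y\in\overline{\mathcal Y}}T(t,y),\qquad W(t)=Z(t)e^{-M(t)}.$$

*Then $M$ is tame and $t^{-C}\le W(t)\le1$ for large $t$. If $T$ is not additive, then $W(t)\to0$ as $t\to+\infty$.*

*Proof.* Tameness follows from (F3), and $W\le1$ is clear. For $t\ge1$ we have $|\partial_yT|\le Ct^m$. So $T\ge M-1$ on an interval of length $ct^{-m}$ adjacent to a maximizer. This gives $W\ge ct^{-m\nu}$.

If $T$ is not additive, let $l\ge1$ be the largest index for which $f_l$ is not constant. Then

$$T(t,y)-M(t)=t^l\big(f_l(y)-\max f_l\big)+O(t^{l-1}).$$

This tends to $-\infty$ except at the finitely many maximizers of $f_l$. Dominated convergence gives $W\to0$. ∎

**Lemma 2 (Rescaling).** *Let $T(t,y)$ be an entire slice. Suppose that, as $t\to\infty$ in $|\arg t|\le\pi/3$,*

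$$T(t,y)=e^{\varphi(t)}\big(f(y)+o(1)\big),\qquad\varphi(t)=-\frac{t^2}{2\sigma^2}+\lambda t-\nu\log t,$$

*uniformly in $y\in\mathcal Y$. Here $\lambda,\nu$ are real, and $f$ is real, bounded and not almost everywhere constant. Then $Z$ has a zero.*

*Proof.* The function $\Lambda(w)=\int e^{wf}dQ_0$ is entire of order at most one. If it were zero-free, (F1) would make $\log\Lambda$ affine, and $f$ would have variance zero. So $\Lambda$ has a zero, which differs from $0$ because $\Lambda(0)=1$.

For large $n$, on the circle $|t|=n$, the real part of $\varphi$ is negative at argument $\pi/5$ and positive at argument $3\pi/10$. Choose $t_n$ between them with $\operatorname{Re}\varphi(t_n)=0$. Along a subsequence, $e^{\varphi(t_n)}$ converges to some $\zeta$ with $|\zeta|=1$.

Locally uniformly in $z\in\mathbb C$, we have $\varphi(t_n-\sigma^2z/t_n)=\varphi(t_n)+z+o(1)$. Therefore

$$Z(t_n-\sigma^2z/t_n)\longrightarrow\Lambda(\zeta e^z)$$

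locally uniformly. The limit has a zero and is not identically zero. By (F2), $Z$ has a zero. ∎

The last lemma is a classical argument going back to Hartogs.

**Lemma 3.** *Let $F(t,\theta)$ be real-analytic on $\mathbb R\times\mathbb R^N$. If $F(\cdot,\theta)$ extends to an entire function for all $\theta$ in a set of positive measure, then it does so for every $\theta$.*

*Proof.* Fix $\theta^*$. By polar coordinates, some line through $\theta^*$ meets the given set in positive length. We may therefore assume $N=1$.

Choose a compact interval containing $\theta^*$ and a part $E$ of that set of positive length. The function $F$ has a bounded holomorphic extension to $\{|t|<r\}\times\Omega$, for some $r>0$ and some thin open rectangle $\Omega$ around the interval.

Write $F=\sum_na_n(\theta)t^n$. By Cauchy's estimates, the subharmonic functions $u_n=n^{-1}\log|a_n|$, for $n\ge1$, are bounded above on $\Omega$ by a common constant $C$. The function $F(\cdot,\theta)$ is entire exactly when $u_n(\theta)\to-\infty$.

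By Egorov's theorem, this convergence is uniform on a compact subset of $E$ of positive length. Applying (F5) to $u_n-C$ gives $u_n(\theta^*)\to-\infty$. ∎

## D Failure Cases

**Entire parameters need not be oriented.** Take $Q_0$ uniform on $(-1,1)$ and $p\propto\exp\cos\pi(x_1-x_2)$. Both partition functions are constant, so this is a network in either direction. Theorem 2 therefore uses more about the kernels than analyticity.

**Polynomial kernels need a bounded domain.** On $\mathbb R$, linear Gaussian models are reversible, and there are also non-Gaussian examples. Let $X_1$ and $X_2-X_1$ be independent, with Lebesgue density proportional to $e^{-u^4}$. Given $(X_1,X_2)$, draw $X_3$ from the conditional law of $X_1$ given $X_2$, whose density is proportional to $\exp(-x_3^4-(x_2-x_3)^4)$. The joint law is symmetric in $X_1$ and $X_3$. It thus factorizes with polynomial natural parameters along both $1\to2\to3$ and $3\to2\to1$.

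**The Gaussian RKHS can contain exceptions.** Let $\mathcal Y=\mathbb R$ and $q_0(y)\propto y^2e^{-y^2/2}$, and set

$$T(x,y)=uy-u^2/2,\qquad u=e^{-(x^2+y^2)/2}.$$

This function belongs to the Gaussian RKHS of bandwidth $1/2$, and its parent is active. We claim that $Z\equiv1$, which is the mean value formula of Fulks (1966) for the heat equation in other coordinates.

Expand $e^T=\sum_ku^k\mathrm{He}_k(y)/k!$ in Hermite polynomials. The series is dominated by the bounded function $e^{u|y|+u^2/2}$. The integral of its $k$th term is proportional to $\mathbb E[Y^2\mathrm{He}_k(Y)]$, where $Y\sim N(0,s)$ and $s=1/(k+1)$. Now

$$\mathbb E\big[Y^2e^{aY-a^2/2}\big]=(s+s^2a^2)\,e^{(s-1)a^2/2}.$$

The coefficient of $a^k$ vanishes for odd $k$. For even $k\ge2$, it is a multiple of $s-1+ks=0$. Hence $Z\equiv1$.

So Theorem 2(d) cannot be extended to every $T$ with active parents for arbitrary base densities. Whether such exceptions exist when $q_0$ is Gaussian remains open.
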